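# A Short Proof of the Minimax Rates for Density Deconvolution under Replicated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meister and Neumann (2010) studied density estimation from two noisy measurements of each variable, allowing zeros in the characteristic function of the known error law. We give a short proof of their pointwise and $L_2$ minimax rates. Under their polynomial decay condition, one Plancherel identity yields the upper bounds over Sobolev classes and over bounded densities in Hölder classes. The lower bounds follow from the binomial theorem and the triangle inequality, under a weighted smoothness condition on the error density. Their assumptions imply this condition when the error density is bounded below by a multiple of the Cauchy density. Two counterexamples show that the original statements fail without such restrictions: the pointwise upper bound over the whole local Hölder class, and the lower bounds under the lighter tail bound printed there.

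*Key words and phrases:* Deconvolution, finite differences, minimax lower bound, nonparametric density estimation, repeated measurements.

## 1. Model and Assumptions

In density deconvolution one seeks the density $f$ of a variable that is observed only after noise has been added. If the characteristic function $\phi$ of the noise has no zeros, the optimal rates go back to Carroll and Hall (1988) and Fan (1991). Zeros of $\phi$ can slow these rates down; see Hall and Meister (2007), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021). Meister and Neumann (2010), hereafter MN, found that a second measurement removes this loss. Their data are

$$Y_{j,k}=X_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,2. \tag{1.1}$$

All variables on the right are independent, the $X_j$ have density $f$, and the errors have a common known law. We write $f_\varepsilon$ for the error density when there is one, and $g^{ft}(t)=\int e^{itx}g(x)\,dx$. The standing assumption of MN, which we adopt, is that for some $\alpha\ge0$

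$$\rho(t):=\sup_s|\phi(s)\phi(t-s)|\ \ge\ c\,(1+|t|)^{-\alpha},\qquad t\in\mathbb R. \tag{1.2}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line.

Fix $\beta,L>0$, let $b$ be the largest integer strictly below $\beta$, and let $l\in\{0,\dots,b\}$. We use three classes of densities.

- $\mathcal H(x_0,\beta,L)$ contains those with $b$ derivatives and $|f^{(b)}(y)-f^{(b)}(x_0)|\le L|y-x_0|^{\beta-b}$ for all $y$.
- $\mathcal H(\beta,L)$ is the intersection of these classes over all $x_0$.
- $\mathcal S(\beta,L)$ contains those with $\int(1+|t|)^{2\beta}|f^{ft}(t)|^2dt\le L$.

The main result of MN is that the squared risk for estimating $f^{(l)}$, at a point or in $L_2$, has the optimal order

$$r_n=n^{-2(\beta-l)/(2\beta+2\alpha+1)}.$$

It consists of upper bounds under (1.2), their Theorems 2.1 and 2.2, and lower bounds under further conditions on $f_\varepsilon$, their Theorems 5.1(i) and 5.2. We prove both halves. Their separate results on interval probabilities and on the support are not treated.

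For the upper bounds we keep the idea of MN, which is to fix the errors and apply Plancherel's identity. We apply it once and read off both risks.

The main simplification concerns the lower bounds. Following Fan (1991), MN perturb a heavy-tailed density by band-limited functions. They then estimate four weighted double integrals by differentiating a bivariate Fourier transform. The $L_2$ risk needs a second construction, whose key lemma is stated without proof.

We perturb a normal density by finite differences of one compactly supported bump. The differences pass from the bump to the error density, and the binomial theorem reduces two measurements to one. A single inequality then gives the pointwise bound by evaluation and the $L_2$ bound by integration.

The general tools are classical. The hypercube is due to Assouad (1983), and the two-point $\chi^2$ argument is standard; see Tsybakov (2009, Chapter 2). Perturbations with vanishing moments are familiar in deconvolution (cf. Carroll and Hall (1988)), as are high-order differences in super-resolution (Donoho (1992)). An earlier lower bound with replicates, for ordinary smooth errors and a different class, is Theorem 3.3 of Delaigle, Hall and Meister (2008).

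In two places our statements differ from those printed in MN. The pointwise upper bound needs a bound on $f$ or an envelope for $f_\varepsilon$. The lower bounds need a different exponent in their tail assumption. Section 4 shows that the printed statements are false without these changes. All proofs are in Section 5.

## 2. Density Estimation

Let $\tau$ be measurable with $|\phi\{\tau(t)\}\phi\{t-\tau(t)\}|\ge\rho(t)/2$, and put $D_j=Y_{j,1}-Y_{j,2}$. The estimator of MN, with kernel $K$ and bandwidth $h$, can be written as

$$\widehat f^{(l)}(x)=\operatorname{Re}\frac1n\sum_{j=1}^nW(Y_{j,2}-x,D_j), \tag{2.1}$$

where

$$W(u,d)=\frac1{2\pi}\int e^{itu}(-it)^lK^{ft}(th)\,w(t,d)\,dt,\qquad w(t,d)=\frac{e^{i\tau(t)d}}{\phi\{\tau(t)\}\phi\{t-\tau(t)\}}.$$

The difference $D_j$ depends on the errors only, and

$$\mathbb E\{e^{it\varepsilon_{j,2}}w(t,D_j)\}=1,\qquad |w(t,d)|\le2/\rho(t). \tag{2.2}$$

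Nothing else about $w$ is used. As usual, $K$ is a kernel of order $b-l$ if $\int(1+|u|)^{\beta-l}|K(u)|\,du<\infty$, $\int K=1$, and $\int u^kK(u)\,du=0$ for $1\le k\le b-l$.

**Theorem 2.1.** *Assume (1.2), $\int|K^{ft}(t)|^2|t|^{2\alpha+2l}dt<\infty$, and $h\asymp n^{-1/(2\beta+2\alpha+1)}$.*

(i) *If $\sup_{t\ne0}|K^{ft}(t)-1|\,|t|^{l-\beta}<\infty$, then $\mathbb E\|\widehat f^{(l)}-f^{(l)}\|_2^2=O(r_n)$ uniformly over $\mathcal S(\beta,L)$.*

(ii) *If $K$ has order $b-l$, then $\mathbb E|\widehat f^{(l)}(x_0)-f^{(l)}(x_0)|^2=O(r_n)$ uniformly over those $f\in\mathcal H(x_0,\beta,L)$ with $f\le M$, for any fixed $M$. In particular, this holds uniformly over $\mathcal H(\beta,L)$.*

(iii) *If $f_\varepsilon(x)\le\Lambda(|x|)$ for a bounded, decreasing, integrable function $\Lambda$ on $[0,\infty)$, then (ii) holds without the restriction $f\le M$.*

Part (i) is Theorem 2.2 of MN. Their Theorem 2.1 is stated for all of $\mathcal H(x_0,\beta,L)$, but its proof uses a uniform bound on $f$, which this class does not provide. Part (ii) is what that proof establishes. Part (iii) recovers the printed statement for a wide class of errors, including all bounded densities with compact support.

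## 3. Lower Asymptotic Risk Bounds

Put $\nabla_\delta g(x)=g(x-\delta)-g(x)$. For a positive weight $p$, let $\|g\|_p^2=\int g^2/p$. Our assumption involves a single error and no Fourier transform.

**(B)** There are a weight $p>0$, with $p(x+u)\ge c\,p(x)$ for all $x$ and $|u|\le1$, and an integer $N\ge1$ such that

$$f_\varepsilon\ge p,\qquad \|f_\varepsilon\|_p<\infty,\qquad \|\nabla_\delta^Nf_\varepsilon\|_p^2\le C\delta^{2\alpha-1}\quad(0<\delta\le1).$$

**Theorem 3.1.** *Under* **(B)**, *for every $x_0$ and $n$,*

$$\inf_{\widetilde f}\sup_{f\in\mathcal H(\beta,L)}\mathbb E|\widetilde f(x_0)-f^{(l)}(x_0)|^2\ge c\,r_n,\qquad \inf_{\widetilde f}\sup_{f\in\mathcal S(\beta,L)}\mathbb E\|\widetilde f-f^{(l)}\|_2^2\ge c\,r_n,$$

*where the infima extend over all estimators in model (1.1).*

MN derive these bounds from particular finite subfamilies of the two classes. They use the following condition, in which $\phi$ is understood to be locally absolutely continuous.

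**(A2)** The density $f_\varepsilon$ is bounded, $f_\varepsilon(x)\ge c(1+x^2)^{-r'}$, and

$$\int|\phi^{(j)}(s)\phi^{(k)}(t-s)|^2ds\le C(1+|t|)^{-2\alpha},\qquad j,k\in\{0,1\},\ t\in\mathbb R.$$

**Lemma 3.1.** *If (1.2) holds and* **(A2)** *holds with $r'\le1$, then* **(B)** *holds with $p(x)=c/(1+x^2)$.*

Choose $K^{ft}$ smooth, even, compactly supported and equal to one near zero. Theorems 2.1 and 3.1 then combine as follows.

**Corollary 3.1.** *Assume (1.2), and either* **(B)** *or* **(A2)** *with $r'\le1$. Then the pointwise minimax risk over $\mathcal H(\beta,L)$ and the $L_2$ minimax risk over $\mathcal S(\beta,L)$ both have exact order $r_n$, and (2.1) attains it.*

**Remark 1.** Condition **(B)** also admits light tails, which **(A2)** excludes. Let $f_\varepsilon$ be the convolution of the Laplace density with the uniform density on $[-1,1]$, an instance of example (c) in MN with $\alpha=3$. Its derivative is Lipschitz, so $\nabla_\delta^3f_\varepsilon=O(\delta^2)$. At distance more than $3\delta$ from $\pm1$ we have $\nabla_\delta^3f_\varepsilon(x)=O(\delta^3e^{-|x|})$. Hence **(B)** holds with $N=3$ and $p(x)=ce^{-|x|}$. Neither **(A2)** nor **(B)** covers compactly supported errors.

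## 4. Counterexamples

The results of this section are not used above. The first shows that the restriction $f\le M$ in Theorem 2.1(ii) cannot simply be deleted.

**Proposition 4.1.** *Let $\beta=1$, $l=0$ and $\alpha=1/8$. There are an error density satisfying (1.2), and $\tau$ and $K$ as in Theorem 2.1(ii), such that for $h\asymp n^{-1/(2\beta+2\alpha+1)}$*

$$r_n^{-1}\sup_{f\in\mathcal H(0,1,1)}\mathbb E|\widehat f^{(0)}(0)-f(0)|^2\to\infty .$$

Theorems 5.1 and 5.2 of MN assume **(A2)** with $1<r'<3/2$. The argument for them rests on their inequality (7.4), which bounds the density of $(Y_{j,1},Y_{j,2})$ below by $c(1+y^2)^{-1}(1+z^2)^{-1}$. This inequality holds for $r'\le1$. If $f_\varepsilon(x)\asymp(1+x^2)^{-r'}$ with $r'>1$, however, that density is $O(|y|^{-2r'})$ on the line $z=0$. The conclusion fails as well.

**Proposition 4.2.** *For each $r'\in(1,3/2)$ there is an error density satisfying (1.2) and* **(A2)** *with $\alpha=2$ for which both minimax risks in Theorem 3.1 are $o(r_n)$ along a subsequence.*

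Condition **(A2)** becomes weaker as $r'$ grows. Thus $r'\le1$ is exactly the range in which (1.2) and **(A2)** guarantee the lower bounds. For $r'>1$, condition **(B)** with $p(x)=c(1+x^2)^{-r'}$ is a valid substitute.

## 5. Proofs

We omit the index $j$ when only one pair of observations is involved. Throughout, $\psi$ is a fixed smooth density with compact support in $(0,1)$.

**Proof of Theorem 2.1.** Put $Z(x)=W(Y_2-x,D)$. The risk at $x$ is at most

$$|\mathbb EZ(x)-f^{(l)}(x)|^2+n^{-1}\mathbb E|Z(x)|^2 .$$

By Plancherel's identity, (2.2) and (1.2), for every $d$,

$$V(d):=\int|W(u,d)|^2du=\frac1{2\pi}\int|t^lK^{ft}(th)w(t,d)|^2dt\le Ch^{-2\alpha-2l-1}.$$

In cases (i), (ii) and (iii), respectively,

$$\int\mathbb E|Z(x)|^2dx=\mathbb EV(D),\qquad \mathbb E|Z(x)|^2\le M\,\mathbb EV(D),\qquad \mathbb E|Z(x)|^2\le\Lambda(0)\int V(v)\Lambda(|v|/2)\,dv. \tag{5.1}$$

The first relation is Fubini's theorem. For the second, condition on the errors: $D$ is then fixed and $Y_2$ has a density bounded by $M$. For the third, condition on $X$: the density of $(Y_2,D)$ at $(y,v)$ is $f_\varepsilon(y-X)f_\varepsilon(y-X+v)\le\Lambda(0)\Lambda(|v|/2)$. In each case the variance term is $O(n^{-1}h^{-2\alpha-2l-1})=O(r_n)$.

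By (2.2), $\mathbb EZ$ has Fourier transform $(-it)^lK^{ft}(th)f^{ft}(t)$. In case (i), the integrated squared bias is therefore

$$\frac1{2\pi}\int|K^{ft}(th)-1|^2|t|^{2l}|f^{ft}(t)|^2dt\le Ch^{2(\beta-l)}=O(r_n).$$

In the other two cases $\mathbb EZ(x)=\int K(u)f^{(l)}(x-hu)\,du$, and Taylor's formula gives

$$|\mathbb EZ(x_0)-f^{(l)}(x_0)|\le Lh^{\beta-l}\int|u|^{\beta-l}|K(u)|\,du .$$

The same Taylor estimate, with $l=0$, $h=1$ and any bounded kernel $K_0$ of order $b$, shows that $f\le\|K_0\|_\infty+L\int|u|^\beta|K_0(u)|\,du$ for all $f\in\mathcal H(\beta,L)$. This gives the last assertion of (ii). $\square$

If the integral defining $W$ is not absolutely convergent, it is read as the limit of the integrals over $|t|\le T$. The bounds (5.1), applied to differences of these truncations, give convergence in mean square, integrated over $x$ in case (i) and uniformly in $x$ otherwise. In cases (ii) and (iii), both sides of the formula for $\mathbb EZ(x)$ are therefore continuous and have the same Fourier transform, so the formula holds at every $x$.

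**Proof of Theorem 3.1.** *Step 1: differences are hard to see.* Let $F(y,z)=f_\varepsilon(y)f_\varepsilon(z)$ and

$$Tg(y,z)=\int g(x)F(y-x,z-x)\,dx,\qquad \|G\|^2=\iint\frac{G(y,z)^2}{p(y)p(z)}\,dy\,dz .$$

Then $Tf$ is the density of $(Y_1,Y_2)$. By the assumption on $p$, shifts of length at most one in either variable are uniformly bounded in this norm.

Let $\sigma_1$ and $\sigma_2$ be the shifts by $\delta\le1$ in $y$ and in $z$, so that $\sigma_1G(y,z)=G(y-\delta,z)$. In the binomial expansion of

$$(\sigma_1\sigma_2-I)^{2N}=\{\sigma_2(\sigma_1-I)+(\sigma_2-I)\}^{2N},$$

every term contains $(\sigma_1-I)^N$ or $(\sigma_2-I)^N$, and the remaining factors are bounded. Hence

$$\|(\sigma_1\sigma_2-I)^{2N}F\|\le C\|\nabla_\delta^Nf_\varepsilon\|_p\|f_\varepsilon\|_p\le C\delta^{\alpha-1/2}.$$

A change of variable gives

$$T\nabla_\delta^{2N}g\,(y,z)=\int g(x)\,\{(\sigma_1\sigma_2-I)^{2N}F\}(y-x,z-x)\,dx .$$

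For $g$ supported in $[0,1]$, the triangle inequality for integrals now yields

$$\|T\nabla_\delta^{2N}g\|\le C\delta^{\alpha-1/2}\int|g|. \tag{5.2}$$

*Step 2: the hypotheses.* Put $m=2N+1$, $J=\lceil n^{1/(2\beta+2\alpha+1)}\rceil$ and $\delta=1/(mJ)$. The function $H=\nabla_1^{2N}\psi$ is smooth, is supported in $(0,m)$, integrates to zero, and equals $\psi$ on $(0,1)$. Let $f_0$ be a centred normal density with variance so large that $f_0\in\mathcal H(\beta,L/2)\cap\mathcal S(\beta,L/4)$. For $\theta\in\{0,1\}^J$ and a small constant $\eta>0$, set

$$f_\theta=f_0+u_\theta,\qquad u_\theta=\sum_{j=0}^{J-1}\theta_j\Delta_j,\qquad \Delta_j(x)=\eta\,\delta^\beta H(x/\delta-jm).$$

The $\Delta_j$ have disjoint supports in $[0,1]$, so $\|u_\theta^{(k)}\|_\infty\le C\eta\delta^{\beta-k}$ for $k\le b+1$. Consequently,

$$|u_\theta^{(b)}(x)-u_\theta^{(b)}(y)|\le C\eta\,\delta^{\beta-b}\min(1,|x-y|/\delta)\le C\eta|x-y|^{\beta-b},$$

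$$\int(1+|t|)^{2\beta}|u_\theta^{ft}(t)|^2dt\le C\delta^{-2\beta}\big(\|u_\theta\|_2^2+\delta^{2b+2}\|u_\theta^{(b+1)}\|_2^2\big)\le C\eta^2 .$$

For small $\eta$, independent of $n$, each $f_\theta$ is thus a density in $\mathcal H(\beta,L)\cap\mathcal S(\beta,L)$ with $f_\theta\ge f_0/2$. In particular,

$$Tf_\theta(y,z)\ge\frac12\int_0^1f_0(x)p(y-x)p(z-x)\,dx\ge c\,p(y)p(z).$$

Suppose that $\theta$ and $\theta'$ differ only in coordinate $j$. Applying (5.2) to $g(x)=\eta\delta^\beta\psi(x/\delta-jm)$, for which $\nabla_\delta^{2N}g=\Delta_j$, we obtain

$$\chi^2:=\iint\frac{(Tf_{\theta'}-Tf_\theta)^2}{Tf_\theta}\le C\|T\Delta_j\|^2\le C\delta^{2\beta+2\alpha+1}\le\frac Cn .$$

*Step 3: one inequality for both risks.* The likelihood ratio of the whole sample has second moment $(1+\chi^2)^n\le C$ under $\theta$. For any statistic $U$ and numbers $a,a'$, the Cauchy–Schwarz inequality gives

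$$|a-a'|\le\mathbb E_{\theta'}|U-a|+\mathbb E_{\theta'}|U-a'|\le C\{\mathbb E_\theta|U-a|^2\}^{1/2}+\{\mathbb E_{\theta'}|U-a'|^2\}^{1/2}.$$

Take $U=\widetilde f(x)$, $a=f_\theta^{(l)}(x)$ and $a'=f_{\theta'}^{(l)}(x)$. Squaring and averaging over all such pairs $\theta,\theta'$ shows that, for every $x$ and $j$,

$$2^{-J}\sum_\theta\mathbb E_\theta|\widetilde f(x)-f_\theta^{(l)}(x)|^2\ \ge\ c\,\delta^{2(\beta-l)}H^{(l)}(x/\delta-jm)^2. \tag{5.3}$$

Here $\delta^{2(\beta-l)}\asymp r_n$, and $H^{(l)}\not\equiv0$ because $H$ is nonzero and compactly supported. Integrating (5.3) over $[j/J,(j+1)/J]$ and summing over $j$ gives the $L_2$ bound.

Evaluating (5.3) at $j=0$ and $x=\delta v$, where $H^{(l)}(v)\neq0$, gives the pointwise bound at that $x$. The model and $\mathcal H(\beta,L)$ are translation invariant, so the minimax risk is the same at $x_0$. $\square$

**Proof of Lemma 3.1.** We first show that $\alpha>1/2$. Let $\Phi_t(s)=\phi(s)\phi(t-s)$. By (1.2) and **(A2)**,

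$$c(1+|t|)^{-2\alpha}\le\|\Phi_t\|_\infty^2\le2\|\Phi_t\|_2\|\Phi_t'\|_2\le C\|\Phi_t\|_2(1+|t|)^{-\alpha}.$$

Since $f_\varepsilon$ is bounded, $\int\|\Phi_t\|_2^2\,dt=\|\phi\|_2^4<\infty$. Hence $(1+|t|)^{-2\alpha}$ is integrable, as claimed.

Because $|\phi|\ge1/2$ near zero, **(A2)** with $k=0$ gives

$$\int_{t-1}^{t+1}(|\phi|^2+|\phi'|^2)\le C(1+|t|)^{-2\alpha}.$$

For $p(x)=c/(1+x^2)$, the quantity $\|g\|_p^2$ is a constant multiple of $\int|g^{ft}|^2+|(g^{ft})'|^2$. Thus $\|f_\varepsilon\|_p<\infty$. The operator $\nabla_\delta^N$ multiplies Fourier transforms by $(e^{i\delta t}-1)^N$. This factor and its derivative are at most $C\min(1,\delta|t|)^{N-1}$ in modulus. For $N\ge\alpha+1$ it follows that

$$\|\nabla_\delta^Nf_\varepsilon\|_p^2\le C\sum_{k\ge1}\min(1,\delta k)^{2N-2}k^{-2\alpha}\le C\delta^{2\alpha-1}.\qquad\square$$

This completes the proof of the rates. It remains to verify the counterexamples. In both, $K^{ft}$ is smooth, even, nonnegative, supported in $[-1,1]$ and equal to one near zero.

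**Proof of Proposition 4.1.** Let $\varepsilon=G+R$ with independent summands. Here $G$ is standard gamma with shape $1/8$, while $P(R=0)=7/8$ and $P(R=4^k)=2^{-k-3}$ for $k\ge1$. Since $1+t^2\le2(1+s^2)\{1+(t-s)^2\}$,

$$\tfrac34(1+t^2)^{-1/16}\le|\phi(t)|\le\rho(t)\le2^{1/16}(1+t^2)^{-1/16}.$$

So (1.2) holds with $\alpha=1/8$, and $\tau\equiv0$ is admissible.

Then $W=W(u)$ is real, vanishes at infinity, and satisfies $\mathbb EW(\varepsilon)=K(0)/h$ with $K(0)>0$. Let $u_0$ maximize $|W|$. Bernstein's inequality (Boas (1954, Chapter 11)) states that a bounded function with spectrum in $[-1/h,1/h]$ satisfies $\|W'\|_\infty\le\|W\|_\infty/h$. Hence $|W|\ge K(0)/(2h)$ within distance $h/2$ of $u_0$.

Let $h\le1$, and choose $k$ with $6/h\le4^k<24/h$. Some $v\in\{0,4^k\}$ has $|u_0-v|\ge3/h$, and $P(R=v)\ge ch^{1/2}$. Let $f$ be uniform on $[u_0-v-h/2,\,u_0-v]$. Then $f(y)\le|y|$ for all $y$, so $f(0)=0$ and $f\in\mathcal H(0,1,1)$.

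The event $\{R=v,\ G\le h/2\}$ has probability at least $ch^{5/8}$, and on it $|X+\varepsilon-u_0|\le h/2$. The risk is therefore at least

$$n^{-1}\mathbb EW(X+\varepsilon)^2\ge cn^{-1}h^{-11/8},$$

whereas $r_n\asymp n^{-1}h^{-10/8}$. $\square$

**Proof of Proposition 4.2.** Let $q$ be the average of the Laplace density and the density proportional to $(1+x^2)^{-r'}$. The latter is a scale mixture of centred normal densities, so $q^{ft}(t)\ge1/\{2(1+t^2)\}$. Two integrations by parts show that $|q^{ft}|+|(q^{ft})'|\le C(1+|t|)^{-2}$.

With $R_k=k!$, $\omega_k=R_k^{r'/2}$ and $\pi_k=R_k^{-1-r'}$, we add narrow, remote spikes:

$$f_\varepsilon(x)=\Big(1-\sum_{k\ge k_0}\pi_k\Big)q(x)+\sum_{k\ge k_0}\pi_k\omega_k\psi\{\omega_k(x-R_k)\}.$$

This density is bounded and at least $c(1+x^2)^{-r'}$. The $k$th spike has transform $s_k(t)=\pi_ke^{itR_k}\psi^{ft}(t/\omega_k)$. Since $\pi_kR_k=\omega_k^{-2}$ and $\omega_{k+1}\ge2\omega_k$ for $k\ge3$,

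$$\sum_k\{R_k|s_k(t)|+|s_k'(t)|\}\le C\sum_k\omega_k^{-2}(1+|t|/\omega_k)^{-3}\le C(1+|t|)^{-2}.$$

For large $k_0$ we therefore have $|\phi(t)|\asymp(1+|t|)^{-2}$ and $|\phi'(t)|\le C(1+|t|)^{-2}$. This gives (1.2) and **(A2)** with $\alpha=2$.

Consider the observable event $A=\{|D+R_k|\le1\}$, and let $B$ be the event that $\varepsilon_2$ is drawn from the $k$th spike. Then

$$P(A\cap B)\ge\pi_kP(0\le\varepsilon_1\le1)\ge c\pi_k .$$

On $A$, either $\varepsilon_1\le-R_k/3$ or $\varepsilon_2\ge R_k/3$, and each error confines the other to an interval of length two. For large $k$, on $A\setminus B$ the large error comes from $q$ or from a later spike. Hence

$$P(A\setminus B)\le CR_k^{-2r'}+\sum_{j>k}\pi_j=o(\pi_k).$$

On $B$ we have $0\le\varepsilon_2-R_k\le1/\omega_k$. For $|t|\le\omega_k$ and large $k$, it follows that

$$|\mathbb E(\mathbf 1_Ae^{it\varepsilon_2})|\ge P(A\cap B)\cos1-P(A\setminus B)\ge c\pi_k .$$

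Now use (2.1) with $h=1/\omega_k$ and the weight $w(t,D)=\mathbf 1_A/\mathbb E(\mathbf 1_Ae^{it\varepsilon_2})$ for $|t|\le\omega_k$. The identity in (2.2) still holds for these $t$, and $\mathbb E|w(t,D)|^2\le C/\pi_k$. Thus $\mathbb EV(D)\le Ch^{-2l-1}/\pi_k$. By (5.1) and the bias bounds following it, both maximal risks are at most

$$C\{h^{2(\beta-l)}+h^{-2l-1}/(n\pi_k)\}.$$

For $n=\lceil\omega_k^{2\beta+1}/\pi_k\rceil$ this is $O(h^{2(\beta-l)})$. Finally, $r'>1$ gives $1/\pi_k=o(\omega_k^4)$. Hence $h=o(n^{-1/(2\beta+5)})$, and both risks are $o(r_n)$ along these $n$. $\square$
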